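\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\Sset}{\mathbb S}
\newcommand{\dbn}[2]{[\![#1,#2]\!]}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Proof of NP-Completeness for\\ Single-Window Masked-LABS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked-LABS is a variant of the low autocorrelation binary sequence problem in which the input selects the terms of each autocorrelation. Cruz-Santos proved that zero-energy feasibility is NP-complete even when the terms selected at each active lag form one contiguous window of length two or four and have pairwise disjoint endpoints. We give a short proof by a direct reduction from graph $4$-colorability, using four consecutive spins per vertex and one window per edge. No copy gadgets are needed, so hardness holds when every window has length exactly four. The same reduction gives the NP-completeness of Pair-Set-LABS and Masked-LABS with at most four terms per correlation.

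\medskip
\noindent\textbf{Keywords}\quad Low autocorrelation binary sequences $\cdot$ NP-completeness $\cdot$ Graph coloring $\cdot$ Golomb rulers
\end{abstract}

\section{Introduction}\label{sec:introduction}

In the Low Autocorrelation Binary Sequences (LABS) problem, the energy of a sequence of signs is the sum of the squares of its aperiodic autocorrelations \cite{Bernasconi1987}. Cruz-Santos \cite{CruzSantos} studied variants in which the input says which pair products enter each correlation. In Pair-Set-LABS the pairs are grouped arbitrarily. In Masked-LABS there is one group for each lag. In single-window Masked-LABS the pairs in each group must also be consecutive.

The main theorem of that work \cite[Theorem~5.4]{CruzSantos} concerns the most restrictive of these three models. It states that deciding whether energy zero is attainable is NP-complete for windows of length at most four, even if every window has length two or four, no two windows share a lag, and the pairs in each window form a matching. Most of its proof is spent copying the values of variables to the places where the windows can read them. We show that copying can be avoided altogether. A length-four window vanishes when two blocks of four spins are orthogonal, and orthogonality of such blocks already expresses a $4$-coloring constraint.

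\subsection{Related work}\label{sec:related-work}

The only earlier proof of the theorem that we know is the original one \cite{CruzSantos}, which reduces from 2-2 Set Splitting \cite{Guruswami}. It passes to the bond variables $s_js_{j+1}$ and represents each set by a length-four window whose six boundary bonds follow a prescribed pattern. Twelve length-two windows per set enforce the pattern, and a greedy search finds unused lags for them. Two further reductions treat Pair-Set-LABS and Masked-LABS \cite[Theorems~4.5 and~4.11]{CruzSantos}.

Both ingredients of our proof are known in other settings. The first is that the orthogonality graph on $\{-1,+1\}^4$ has clique number and chromatic number four; see Godsil and Newman \cite{GodsilNewman}. Representing colors by the rows of a Hadamard or Fourier matrix is standard \cite[Proposition~7]{CameronEtAl}, and Peeters \cite{Peeters} used coloring to prove hardness for orthogonal representations of graphs.

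The second is to place the vertices of a graph on a Golomb ruler, or Sidon set \cite{ErdosTuran,Dimitromanolakis}, so that different edges have different lengths. Codenotti, Gerace, and Vigna \cite{CodenottiGeraceVigna} used this device to prove hardness results for circulant graphs. Jeevanesan and Jung \cite{JeevanesanJung} recently applied their construction to binary phase-mask design, whose objective involves periodic autocorrelations. Our contribution is the observation that these two ingredients suffice for windowed correlations. We prove both in the form we use.

\subsection{Contributions and organization}

We prove NP-completeness for single-window instances in which every window has length exactly four and is a matching. These instances satisfy the restrictions in all three NP-completeness theorems of \cite{CruzSantos}, so one reduction gives all three. The only external result used is the NP-completeness of graph $3$-colorability. Table~\ref{tab:comparison} compares the two single-window proofs.

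\begin{table}[ht]
\caption{The two reductions to single-window Masked-LABS.}
\label{tab:comparison}
\centering
\small
\smallskip
\begin{tabular}{@{}L{0.26\textwidth}L{0.38\textwidth}L{0.26\textwidth}@{}}
\hline
 & Cruz-Santos \cite{CruzSantos} & This paper \\
\hline
Source problem & 2-2 Set Splitting & Graph $4$-colorability \\
Windows per constraint & One of length $4$, twelve of length $2$ & One of length $4$ \\
Auxiliary variables & Twelve bonds per constraint & None \\
Placement & Clause layout, then greedy lag search & $p_v=4(nv^2+v)$ \\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:preliminaries} defines the problems. Section~\ref{sec:cardinality} recalls membership in $\NP$ and the tractable case of at most three terms. Section~\ref{sec:contiguous} contains the reduction, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:preliminaries}

We follow the definitions of \cite{CruzSantos}. Write $\Sset:=\{-1,+1\}$, write $\dbn{i}{j}$ for the set of integers from $i$ to $j$, and write $\langle x,y\rangle$ for the standard inner product.

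A \emph{Pair-Set-LABS} instance consists of a length $N$ and \emph{groups} $E_1,\ldots,E_m$, each a set of two-element subsets of $\dbn{1}{N}$. For $s\in\Sset^N$, the correlation of $E_a$ is $\sum_{\{i,j\}\in E_a}s_is_j$, and the energy is the sum of the squared correlations.

A \emph{Masked-LABS} instance consists of a length $N$ and a \emph{mask} $M$, which is a set of pairs $(k,i)$ of positive integers with $i+k\le N$. With $I_k^M:=\{i:(k,i)\in M\}$, its correlations and energy are
\begin{equation}
C_k^M(s):=\sum_{i\in I_k^M}s_is_{i+k},
\qquad
E_M(s):=\sum_{k=1}^{N-1}C_k^M(s)^2.
\end{equation}
The \emph{row} at lag $k$ is the set of pairs $\{i,i+k\}$ with $i\in I_k^M$. The lag is \emph{active} if its row is nonempty, and the row is a \emph{matching} if its pairs are disjoint. The instance is \emph{single-window} if each nonempty $I_k^M$ is an interval, called a \emph{window} of length $|I_k^M|$. In that case every active lag carries exactly one window.

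Taking the nonempty rows as groups turns a Masked-LABS instance into a Pair-Set-LABS instance with the same energy.

\subsection{Encoding and complexity}\label{sec:encoding}

The length $N$ is written in unary, and groups and masks are listed explicitly. \emph{Zero-energy feasibility} asks whether some $s\in\Sset^N$ makes all correlations vanish. Hardness always refers to polynomial-time many-one reductions.

A simple graph is \emph{$q$-colorable} if its vertices can be assigned colors from a set of size $q$ so that adjacent vertices receive different colors. Deciding $3$-colorability is NP-complete \cite{GareyJohnsonStockmeyer}. So is deciding $4$-colorability, because a graph is $3$-colorable exactly when it is $4$-colorable after one new vertex is joined to all its vertices.

\section{Support cardinality}\label{sec:cardinality}

The following observations and their proofs are due to Cruz-Santos \cite[Propositions~4.1, 4.4, and~4.7]{CruzSantos}. Only the first is needed later; the second shows that the bound of four terms is sharp unless $\mathsf P=\NP$.

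\begin{proposition}[Upper bounds]\label{prop:upper}
For each of the three models, zero-energy feasibility is in $\NP$. It is decidable in polynomial time when every correlation has at most three terms.
\end{proposition}
\begin{proof}
The sequence $s$ is a certificate, since $N$ is unary and all terms are listed. A sum of one or three signs is never zero. With $s_i=(-1)^{z_i}$, a two-term condition $s_as_b+s_cs_d=0$ becomes $z_a+z_b+z_c+z_d=1$ over $\Ftwo$, and Gaussian elimination decides a system of such equations.
\end{proof}

\section{Contiguous supports}\label{sec:contiguous}

\subsection{Length-four blocks}

We use $\Sset^2$ as the set of four colors. To pass from colors to blocks of four spins and back, define
\begin{equation}
h(\alpha,\beta):=(1,\alpha,\beta,\alpha\beta),
\qquad
c(x_0,x_1,x_2,x_3):=(x_0x_1,\,x_0x_2).
\end{equation}

\begin{lemma}[Colors and orthogonality]\label{lem:colors}
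The map $h$ sends distinct colors to orthogonal vectors in $\Sset^4$. The map $c$ sends orthogonal vectors in $\Sset^4$ to distinct colors.
\end{lemma}
\begin{proof}
We have $\langle h(\alpha,\beta),h(\alpha',\beta')\rangle=(1+\alpha\alpha')(1+\beta\beta')$, which is zero if $\alpha\ne\alpha'$ or $\beta\ne\beta'$. If $x,y\in\Sset^4$ and $c(x)=c(y)$, then $x_0y_0=x_1y_1=x_2y_2$, so $\langle x,y\rangle=\pm3\pm1\ne0$.
\end{proof}

The blocks will start at the marks of a quadratic Golomb ruler, a known type of construction (see, e.g., \cite{Dimitromanolakis}).

\begin{lemma}[Distinct lags]\label{lem:lags}
Let $p_v:=4(nv^2+v)$ for $v\in\dbn{1}{n}$. The differences $p_v-p_u$ with $1\le u<v\le n$ are pairwise distinct and at least $4$.
\end{lemma}
\begin{proof}
The number $(p_v-p_u)/4=n(v^2-u^2)+(v-u)$ is a positive integer. Since $0<v-u<n$, dividing it by $n$ gives quotient $v^2-u^2$ and remainder $v-u$. These determine their ratio $v+u$, and hence $u$ and $v$.
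\end{proof}

\subsection{Single-window NP-completeness}

\begin{theorem}[Windows of length exactly four]\label{thm:main}
Zero-energy feasibility for single-window Masked-LABS is NP-complete, even when every active lag carries exactly one window, every window has length exactly four, and every row is a matching.
\end{theorem}
\begin{proof}
The restrictions can be checked in polynomial time, so Proposition~\ref{prop:upper} gives membership in $\NP$. We reduce from $4$-colorability of a graph $G$ on $\dbn{1}{n}$, where $n\ge1$.

\emph{Construction.} Take $p_v$ as in Lemma~\ref{lem:lags}, and set
\begin{equation}
N:=p_n+3,
\qquad
M:=\bigl\{(p_v-p_u,\ p_u+j):\{u,v\}\in E(G),\ u<v,\ j\in\dbn{0}{3}\bigr\}.
\end{equation}
For $s\in\Sset^N$, call $s[v]:=(s_{p_v},s_{p_v+1},s_{p_v+2},s_{p_v+3})$ the block of $v$.

\emph{Polynomial size and geometry.} We have $N=4n^3+4n+3$ and $|M|=4|E(G)|$, so the instance can be written down in polynomial time. By Lemma~\ref{lem:lags}, the blocks occupy disjoint intervals of $\dbn{1}{N}$, and each active lag comes from exactly one edge $\{u,v\}$ with $u<v$. Its row consists of the four pairs $\{p_u+j,p_v+j\}$, so it is a single window of length four and a matching. Its correlation is $\langle s[u],s[v]\rangle$. Therefore
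\begin{equation}\label{eq:energy}
E_M(s)=\sum_{\{u,v\}\in E(G)}\langle s[u],s[v]\rangle^2.
\end{equation}

\emph{Completeness.} Let $f:\dbn{1}{n}\to\Sset^2$ be a proper coloring of $G$. As the blocks are disjoint, we may set $s[v]:=h(f(v))$ for every $v$, and set all other spins to $+1$. By Lemma~\ref{lem:colors}, every term of Eq.~\eqref{eq:energy} is zero.

\emph{Soundness.} If $E_M(s)=0$, then adjacent vertices have orthogonal blocks by Eq.~\eqref{eq:energy}. By Lemma~\ref{lem:colors}, the map $v\mapsto c(s[v])$ is a proper $4$-coloring of $G$.
\end{proof}

\begin{corollary}[Theorems 5.4, 4.11, and 4.5 of \cite{CruzSantos}]\label{cor:all}
Zero-energy feasibility is NP-complete for each of the following:
\begin{enumerate}
\item single-window Masked-LABS with windows of length at most four, even if every window has length two or four, every active lag carries exactly one window, and every row is a matching;
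\item Masked-LABS with at most four pairs per row, even if every four-pair row is a matching and every two-pair row has the form $\{\{a,a+k\},\{a+k,a+2k\}\}$;
\item Pair-Set-LABS with at most four pairs per group.
\end{enumerate}
\end{corollary}
\begin{proof}
Each class is recognizable in polynomial time, so each problem is in $\NP$ by Proposition~\ref{prop:upper}. Each class contains the instances of Theorem~\ref{thm:main}: they have no two-pair rows, and for the third class we list their nonempty rows as groups.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The NP-completeness of the three input-dependent support models at four terms follows from the single identity in Eq.~\eqref{eq:energy}. Each vertex is stored once, in a block that all its incident edges read directly, and length-two windows play no role. We chose the ruler for its short verification; the ruler of Erd\H{o}s and Tur\'an \cite{ErdosTuran} would reduce the sequence length from $O(n^3)$ to $O(n^2)$.

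The reduction relies on selecting a short window at each active lag. It does not address standard LABS or complete-lag selection, which are treated by separate arguments in \cite{CruzSantos}.

\end{document}
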